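# Learning Max-Margin Predictors with Few Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured predictor on $n$ labels whose graph is a tree plus $r$ edges admits exact inference in time $2^{O(r)}n$. We ask whether such predictors remain tractable when the graph is unknown and the learner, which may return any predictor, must compete with their hinge loss. The answer depends on the label loss.

For the Hamming loss, $(\log\log n)^5$ extra edges already make learning intractable, assuming that learning with errors takes exponential time. No polynomial-time learner can then beat random guessing by a constant, even when the best normalized hinge loss is at most $n^{-0.99}$. Assuming that sparse noisy parities are hard, the same loss requires time $n^{\Theta(t)}$ for treewidth $t$.

For the 0/1 loss we give an unconditional algorithm. For a fixed label alphabet, polynomially bounded weights and any fixed $\delta>0$, it runs in time $2^{O(r)}\mathrm{poly}(n,1/\varepsilon)$. On every distribution, its error is at most $1+\delta$ times the best hinge loss, plus $\varepsilon$.

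## 1 Introduction

When a document is tagged with topics, or a gene with functions, the individual decisions depend on one another. Max-margin Markov networks [Taskar et al., 2003] capture this with a score that decomposes along a graph over the labels. If the graph is given and supports efficient inference, then training is efficient too. In many applications, however, no graph is given.

Meshi et al. [2013] studied this situation for trees. They proved that finding a tree that separates the data is NP-hard. They then proposed to penalize the *circuit rank*, the number of edges by which a graph exceeds a forest. They also observed that a single linear programming (LP) relaxation is exact on all trees at once, and closed by asking about graphs of low treewidth or high girth.

Their observation limits the reach of their hardness result. A learner that only needs to predict well can train the relaxation on the complete graph and compete with the best tree without finding it. Stronger relaxations do the same for treewidth $t$ in time $n^{O(t)}$, and hence for circuit rank $r$ in time $n^{O(r)}$. To our knowledge, these are the best guarantees available for arbitrary distributions. With a known graph, on the other hand, inference costs only $2^{O(t)}n$ or $2^{O(r)}n$. This leaves a basic question: does tractable inference make learning tractable when the graph is unknown?

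We answer this question for graphs with few cycles. The two common label losses give opposite answers.

For the Hamming loss, the unknown graph can serve as a cryptographic trapdoor. Assuming exponential hardness of learning with errors, polynomial-time learning fails at circuit rank $(\log\log n)^5$, even when the girth is $n^{\Omega(1)}$. Assuming hardness of sparse noisy parities, the exponent $O(t)$ for treewidth is optimal. Both results hold for fully observed binary labels and pairwise scores, and apply to every efficiently evaluable predictor.

For the 0/1 loss, we compete with circuit rank $r$ in time $2^{O(r)}\mathrm{poly}(n)$, for a fixed alphabet and accuracy and polynomially bounded weights. This is polynomial up to $r=O(\log n)$, far beyond the point where the Hamming loss becomes hard. The learned predictor is not a graphical model. It generates a list of $2^{O(r)}$ labelings and reranks them.

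## 2 Competing with the Best Graph

Let $x$ be an input and $y\in[q]^n$ a labeling, where $q$ is fixed. Scores have the form
$$S_w(x,y)=\sum_i w_i^\top\phi_i(x,y_i)+\sum_{i<j}w_{ij}^\top\phi_{ij}(x,y_i,y_j).$$
The feature vectors have norm at most one and can be computed in time polynomial in $n$. In the *multi-label model* [Finley and Joachims, 2008], $y_i\in\{0,1\}$ and the two kinds of terms are $(w_i^\top x)y_i$ and $w_{ij}y_iy_j$.

The graph $G(w)$ has an edge $ij$ whenever $w_{ij}\neq0$. Let $\mathcal G_{t,r}$ be the family of graphs that have treewidth at most $t$ after deleting at most $r$ edges. Thus $\mathcal G_{1,r}$ consists of the graphs of circuit rank at most $r$.

We consider the label losses $\Delta_{0/1}(y',y)=\mathbb 1\{y'\ne y\}$ and $\Delta_H(y',y)=\frac1n|\{i:y_i'\neq y_i\}|$. Each defines a hinge loss
$$h_\Delta(w;x,y)=\max_{y'}\big[\Delta(y',y)+S_w(x,y')\big]-S_w(x,y).$$
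Given a distribution over pairs $(x,y)$, our benchmark is
$$\mathrm{OPT}_\Delta(\mathcal G,B)=\min\{\mathbb E\,h_\Delta(w;x,y):G(w)\in\mathcal G,\ \|w\|\le B\}.$$
For $B=\sqrt{2/\lambda}$, this is at most the minimum over $\mathcal G$ of the usual objective $\frac\lambda2\|w\|^2+\mathbb E\,h_\Delta$.

A learner receives independent examples and returns a possibly randomized predictor $f$. Its *error* is $\mathbb E\,\Delta(f(x),y)$, where the expectation includes training. Its *running time* includes both training and one evaluation of $f$.

We use two standard tools.

**Online gradient descent** [Zinkevich, 2003]. Let $\Theta$ be compact and convex, with diameter at most $\Lambda$. Let $F_1,\dots,F_M$ be convex $\Lambda$-Lipschitz functions, possibly chosen adaptively. Projected subgradient steps of size $1/\sqrt M$ give iterates satisfying
$$\sum_m F_m(\theta^m)\le\sum_mF_m(\theta^*)+\Lambda^2\sqrt M\qquad\text{for all }\theta^*\in\Theta.\tag{1}$$
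As usual, we suppress the rounding of iterates to polynomial precision.

**Local consistency** [Wainwright and Jordan, 2008]. For $t\ge1$, let $\mathcal L_t$ be the polytope of families $\mu=(\mu_U)_{|U|\le t+1}$ of distributions on $[q]^U$ with consistent marginals. Scores and $\Delta_H$ extend linearly to $\mu$. For any graph of treewidth at most $t$ on a set $P$ of labels, the marginals on the bags of a tree decomposition glue into a distribution on $[q]^P$. This distribution agrees with $\mu$ on the vertices and edges of the graph.

More generally, a *relaxation* is a compact set of families $(\mu_i,\mu_{ij})$ of distributions that contains the point masses of all labelings. It is *exact* on $G$ if every sum of vertex and edge terms of $G$ has the same maximum over the relaxation as over labelings. By gluing, $\mathcal L_t$ is exact on $\mathcal G_{t,0}$. The following baseline is essentially known [Kulesza and Pereira, 2007].

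**Proposition 2.1.** *Suppose a relaxation is exact on every graph in $\mathcal G$, and linear functions can be maximized over it in time $T$. Then Hamming error $\mathrm{OPT}_H(\mathcal G,B)+\varepsilon$ is achievable in time $T\cdot\mathrm{poly}(n,B,1/\varepsilon)$.*

*Proof.* On example $m$, let $\mu^m$ maximize $S_{w^m}(x^m,\cdot)$ over the relaxation, and draw each predicted label from $\mu^m_i$. Put
$$F_m(w)=\Delta_H(\mu^m,y^m)+S_w(x^m,\mu^m)-S_w(x^m,y^m).$$
The expected loss of this prediction is at most $F_m(w^m)$. If $G(w)\in\mathcal G$, exactness gives $F_m(w)\le h_H(w;x^m,y^m)$. Apply Eq. (1) on the ball of radius $B$ and return a uniformly random iterate. □

## 3 Learning under the Hamming Loss is Hard

Our lower bounds rest on two standard assumptions. In both, *distinguishing* means achieving an advantage bounded away from zero as $D\to\infty$.

**Assumption LWE.** There are a polynomially bounded modulus $Q\ge D$ and an efficiently samplable distribution $\chi$ on the integers in $[-Q/D,Q/D]$ with the following property. No algorithm running in time $2^{o(D)}$ distinguishes uniform samples from samples $(a,\langle a,\sigma\rangle+e \bmod Q)$. Here the secret $\sigma$ and each $a$ are uniform in $\mathbb Z_Q^D$, and $e\sim\chi$.

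A typical choice is $Q\approx D^3$ with a discrete Gaussian of width $D$, truncated at $Q/D$. The assumption is supported by reductions from worst-case lattice problems [Regev, 2009]. Bangachev et al. [2024] discuss and use its exponential form.

**Assumption SP.** There is $c>0$ such that the following holds for every sufficiently large $k$ and every constant $\eta\in(0,\frac12)$. No algorithm running in time $D^{ck}$ distinguishes $D+1$ uniform samples from $D+1$ samples $(a,\langle a,\sigma\rangle+e \bmod 2)$. Here $a$ is uniform in $\mathbb Z_2^D$, the secret $\sigma$ is uniform among vectors of weight $k$, and $e\sim\mathrm{Bernoulli}(\eta)$.

Throughout this section we use the multi-label model with $x\in\mathbb R^n$, $\|x\|\le1$ and $\|w\|\le n^2$.

**Theorem 3.1.** *Suppose Assumption LWE holds, and fix $\alpha,\beta\in(0,\frac12)$. No polynomial-time learner achieves Hamming error at most $\frac12-\beta$ on every distribution for which some $w$ satisfies the following:*

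1. *$G(w)$ has circuit rank at most $(\log\log n)^5$ and girth at least $n^{\alpha/3}$.*
2. *With probability one, $y$ is a maximizer of $S_w(x,\cdot)$ and $h_H(w;x,y)\le n^{\alpha-1}$.*

**Theorem 3.2.** *Suppose Assumption SP holds, and fix $\beta\in(0,\frac14)$. For every sufficiently large constant $t$, no learner running in time $n^{ct/4}$ achieves Hamming error at most $\frac12-\beta$ on every distribution with $\mathrm{OPT}_H(\mathcal G_{t,0},n^2)\le\beta$.*

Inference on the graphs of Theorem 3.1 takes time $n^{1+o(1)}$, so learning would be easy if the graph were revealed. Theorem 3.2 matches the $n^{O(t)}$ bound that Proposition 2.1 gives with $\mathcal L_t$.

In both proofs, the input is an encryption of a bit $z$. The labels cannot record the steps of decryption, since they are observed and must be generated without the secret key. Instead, they record intermediate values that are available during *encryption*. These satisfy many public equations, and the key selects a simple subsystem that already fixes $z$. The next lemma turns such a subsystem into a predictor.

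Let $x$ be an integer vector with one coordinate equal to $1$. Let $v\in\{0,1\}^N$ have first bit $z$, and let $\mathcal E$ be a system of linear equations in $(x,v)$ with integer coefficients. Write $R(x,v)$ for the sum of its squared residuals. The *graph of $\mathcal E$* joins two bits when they occur in a common equation. We say that $\mathcal E$ *determines $z$* if, for each $x$, all binary solutions have the same first bit.

Given an integer $g\geq0$, put $N'=N+gN^2$. For $n>N'$, define $y(v)\in\{0,1\}^n$ to consist of $v$, then $gN$ copies of each bit of $v$, and finally $n-N'$ copies of $z$. Note that $y(v)$ does not depend on $\mathcal E$.

**Lemma 3.3.** *If $\mathcal E$ determines $z$, there are integer weights $w$ with the following properties. Apart from isolated vertices, $G(w)$ is contained in the graph of $\mathcal E$ with every edge subdivided $g$ times and a path attached at $z$. If $R(x,v)=0$, then $y(v)$ maximizes $S_w(x,\cdot)$ and $h_H(w;x,y(v))\le N'/n$. Otherwise $h_H(w;x,y(v))\le2R(x,v)$.*

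*Proof.* Start with the score $-R$. Since $y_i^2=y_i$, this is a multi-label score up to a term that depends only on $x$, and such a term does not affect the hinge loss.

For each edge $ij$, take $g$ copies $i_1,\dots,i_g$ of $i$ that no other edge uses, and put $i_0=i$. Replace the term $w_{ij}y_iy_j$ by
$$w_{ij}\,y_{i_g}y_j-(|w_{ij}|+1)\sum_{m=1}^g(y_{i_m}-y_{i_{m-1}})^2 .$$
This equals the old term if the copies agree with $y_i$, and is smaller by at least one otherwise. Finally, join $z$ and the last $n-N'$ labels by a path, subtracting $(y_i-y_j)^2$ for each of its edges.

Every labeling now has score $0$ or at most $-1$. A labeling of score $0$ solves $\mathcal E$ and is constant on the final path. The labeling $y(v)$ has score $-R(x,v)$.

If $R(x,v)=0$, every labeling of score $0$ agrees with $y(v)$ on the last $n-N'$ labels. All other labelings contribute at most $0$ to the hinge loss, because $\Delta_H\le1$. If $R(x,v)\ge1$, the hinge loss is at most $1+R(x,v)\le2R(x,v)$. □

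*Proof of Theorem 3.1.* Set
$$L=\lceil\log_2Q\rceil,\quad k=\lceil L^{1.4}\rceil,\quad \ell=\lceil D/k\rceil,\quad K=Q^{\ell+1},\quad\Gamma=\lfloor Q/D\rfloor .$$
Let $a_0,\dots,a_{kK}$ be uniform in $\mathbb Z_Q^D$, and divide $a_1,\dots,a_{kK}$ into $k$ groups of size $K$.

**The key.** A *key* is a choice of one index $i_h$ from each group such that $a_{i_1}+\dots+a_{i_k}=a_0$. Each choice is a key with probability $Q^{-D}$. These events are pairwise independent, since each of two distinct choices uses a vector that the other does not. The expected number of keys is $K^kQ^{-D}\ge Q^k$. By Chebyshev's inequality, a key exists with probability at least $1-Q^{-k}$.

**The distribution.** Fix the vectors $a_i$. To generate an example, draw a uniform $\sigma\in\mathbb Z_Q^D$, a uniform bit $z$, and independent $e_i\sim\chi$. The input consists of the constant $1$ and the residues
$$x_i=\big(\langle a_i,\sigma\rangle+e_i+\mathbb 1\{i=0\}\,z\lfloor Q/2\rfloor\big)\bmod Q .$$
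Pad all vectors with zeros and cut them into $k$ blocks of length $\ell$, written $a_{i,j}$ and $\sigma_j$. After $z$, the vector $v$ holds the binary digits of the following integers:

- $\tau_{j,b}=\langle b,\sigma_j\rangle\bmod Q$, for all $j\in[k]$ and $b\in\mathbb Z_Q^\ell$, with $L$ bits each.
- $p_{i,j}=\sum_{j'\le j}\tau_{j',a_{i,j'}}\bmod Q$, for all $i$ and $2\le j\le k$, with $L$ bits each. We let $p_{i,1}$ denote $\tau_{1,a_{i,1}}$ itself.
- $f_i=e_i+\Gamma$, with $\lceil\log_2(2\Gamma+1)\rceil$ bits each. Any setting of these bits encodes a number in $[0,4\Gamma]$.

It also holds a separate carry $\kappa\in\{0,1,2\}$, stored in two bits, for each of the following identities over the integers:
$$\tau_{j,b}+\tau_{j,b'}=\tau_{j,b+b'}+Q\kappa\qquad\text{for all }j,b,b',\tag{2}$$
$$p_{i,j-1}+\tau_{j,a_{i,j}}=p_{i,j}+Q\kappa\qquad\text{for all }i\text{ and }j\ge2,\tag{3}$$
$$p_{i,k}+f_i-\Gamma+\mathbb 1\{i=0\}\,z\lfloor Q/2\rfloor=x_i+Q(\kappa-1)\qquad\text{for all }i.\tag{4}$$
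For large $D$ this uses at most $N=Q^{3\ell}$ bits, and we pad $v$ with zeros to length $N$. Take $g=N-1$ and $n=\lceil N^{3/\alpha}\rceil$, and label the example by $y(v)$. Then
$$N'\le N^3\le n^\alpha,\qquad\log n=\Theta(D/L^{0.4})=o(D),\qquad\log\log n=\Theta(L).$$
Examples can be generated in time $\mathrm{poly}(n)$ without knowing a key.

**The predictor.** Given a key, let $\mathcal E$ contain Eqs. (3) and (4) for $i\in\{0,i_1,\dots,i_k\}$. For each block $j$ and each $h=2,\dots,k$, also include Eq. (2) with $b=a_{i_1,j}+\dots+a_{i_{h-1},j}$ and $b'=a_{i_h,j}$. Every generated example satisfies $\mathcal E$.

Now consider an arbitrary binary solution of $\mathcal E$, and work modulo $Q$. Eq. (2) gives $\tau_{j,a_{0,j}}\equiv\sum_h\tau_{j,a_{i_h,j}}$ for every $j$. Summing over $j$ and using Eq. (3) gives $p_{0,k}\equiv\sum_hp_{i_h,k}$. By Eq. (4),
$$x_0-\sum_hx_{i_h}\equiv z\lfloor Q/2\rfloor+(f_0-\Gamma)-\sum_h(f_{i_h}-\Gamma).$$
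Two solutions with different values of $z$ would make $\lfloor Q/2\rfloor$ congruent to an integer of magnitude at most $4\Gamma(k+1)$. This is impossible for large $D$, as $4\Gamma(k+1)<\lfloor Q/2\rfloor$. So $\mathcal E$ determines $z$, and Lemma 3.3 gives property 2.

The system has $O(k^2)$ equations on $O(L)$ bits each. Its graph therefore has $O(L^{4.8})\le(\log\log n)^5$ edges. Subdividing edges and attaching a path preserve circuit rank, and every cycle now has length at least $3N\geq n^{\alpha/3}$. This gives property 1.

There are $O(n)$ nonzero weights, each of magnitude $\mathrm{poly}(D)$, and $\|x\|\le N$. Dividing $x$ by $N$ and rescaling the singleton weights yields $\|x\|\le1$ and $\|w\|\le n^2$.

**The reduction.** Suppose the learner exists. Given challenge samples $(a_i,c_i)$ for $0\le i\le kK$, train it on the distribution defined by the $a_i$, stopping it if it exceeds its time bound. Draw a fresh bit $z$ and form a test input from the $c_i$, adding $z\lfloor Q/2\rfloor$ to $c_0$ modulo $Q$. Run the predictor, pick one of the last $n-N'$ labels uniformly, and accept if it equals $z$.

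If the $c_i$ are uniform, the test input is independent of $z$, so we accept with probability exactly $\frac12$. Otherwise the test input and $z$ are distributed as in a fresh example, and we accept with probability at least
$$1-\Big(\tfrac12-\beta\Big)\frac n{n-N'}-Q^{-k}=\tfrac12+\beta-o(1).$$
The running time is $\mathrm{poly}(n)=2^{o(D)}$, contradicting Assumption LWE. □

The proof of Theorem 3.2 follows the same plan and is given in App. A.

By Proposition 2.1 and Theorem 3.1, under Assumption LWE no polynomial-time relaxation is exact on all graphs of circuit rank $(\log\log n)^5$. However, the predictor in the proof has ties: it leaves a vanishing fraction of the labels undetermined. The Hamming loss barely notices this, whereas the 0/1 loss charges for it in full. We next show that this difference changes the complexity of learning.

## 4 Learning under the 0/1 Loss

**Theorem 4.1.** *Fix $t\ge1$, $q\ge2$ and $\delta>0$. Given $r$, $B$ and $\varepsilon$, a learner using $\mathrm{poly}(n,B,1/\varepsilon)$ examples and time $2^{O(r)}\mathrm{poly}(n,B,1/\varepsilon)$ achieves, on every distribution, 0/1 error at most*
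$$(1+\delta)\,\mathrm{OPT}_{0/1}(\mathcal G_{t,r},B)+\varepsilon .$$

With a known graph, one would enumerate the values of $O(r)$ labels that break its cycles [Pearl, 1988]. Trying all such sets of labels costs $n^{O(r)}$. We instead learn a fractional choice of labels to condition on, which is a convex problem. We then show that enumeration still costs only $2^{O(r)}$, even if this choice is spread over all $n$ labels.

### 4.1 Fractional Conditioning

A *context* is a set of at most $b=2t+2$ labels. We may assume $r\le n^2$. Put $s=12r+1$. We need the following decomposition, which uses a standard argument from parameterized algorithms [Fomin et al., 2012].

**Lemma 4.2.** *For every $G\in\mathcal G_{t,r}$ there are a partition of $[n]$ into possibly empty sets $P_1,\dots,P_s$, and contexts $A_1,\dots,A_s$, such that each $k$ satisfies one of the following:*

1. *$P_k\subseteq A_k$.*
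2. *$P_k\cap A_k=\emptyset$, the graph $G[P_k]$ has treewidth at most $t$, and all neighbors of $P_k$ outside $P_k$ lie in $A_k$.*

*Proof.* Delete at most $r$ edges and take a rooted binary tree decomposition of width at most $t$. Mark one bag containing each endpoint of a deleted edge, and close the marked set under lowest common ancestors. At most $4r$ bags are marked. Their union $Z$ can be partitioned into at most $4r$ sets of the first kind.

Removing the marked bags leaves at most $8r+1$ subtrees. By the closure property, each is adjacent to at most two marked bags, one above it and one below. For each subtree, let $P$ be the labels in its bags that are not in $Z$, and let $A$ be the union of the adjacent marked bags.

The bags containing any one label are connected, so these sets $P$ partition $[n]\setminus Z$. No deleted edge touches $P$. Hence $G[P]$ has treewidth at most $t$, and every neighbor of $P$ appears in the subtree. If such a neighbor is in $Z$, connectedness places it in $A$. □

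Our parameter vector is $\theta=(\rho,u,(w^{iA}),w^0)$. Here $\rho_A$ is the weight of context $A$, and $u_{iA}$ is the extent to which label $i$ relies on it. For $i\notin A$, the vector $w^{iA}$ defines a fully connected score that predicts $y_i$ from $x$ and $y_A$. The vector $w^0$ is used for reranking. Let $\Theta$ be the convex set given by
$$0\le u_{iA}\le\rho_A,\qquad\sum_Au_{iA}=1,\qquad\sum_A\rho_A=s,\qquad\|w^{iA}\|,\|w^0\|\le B.$$

For $i\notin A$, $c\in[q]$ and $z\in[q]^A$, define the LP value
$$V_{iA}(c\mid z)=\max\{S_{w^{iA}}(x,\mu):\ \mu\in\mathcal L_t,\ \mu_i(c)=1,\ \mu_j(z_j)=1\ \ \forall j\in A\}.$$
The *vote* of context $A$ for the value $c$ of label $i$ is
$$g_{iA}(c\mid z)=\max\Big\{V_{iA}(c\mid z)-\max_{c'}V_{iA}(c'\mid z),\ -u_{iA}\Big\},$$
and its loss on an example $(x,y)$ is
$$\xi_{iA}=\max\Big\{0,\ u_{iA}+\max_{c\ne y_i}V_{iA}(c\mid y_A)-S_{w^{iA}}(x,y)\Big\}.$$
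For $i\in A$, set $g_{iA}(c\mid z)=-u_{iA}\mathbb 1\{c\ne z_i\}$ and $\xi_{iA}=0$. Every vote lies in $[-u_{iA},0]$. Finally, let
$$H(\theta;x,y)=\max_i\sum_A\xi_{iA}.$$
Each $V_{iA}$ is a maximum of linear functions of $w^{iA}$, so $H$ is convex in $\theta$. The next two lemmas relate $H$ to the hinge loss and to the votes.

**Lemma 4.3.** *If $G(w)\in\mathcal G_{t,r}$ and $\|w\|\le B$, there is $\theta^*\in\Theta$ with $w^0=w$ and $H(\theta^*;x,y)\le h_{0/1}(w;x,y)$ for all $(x,y)$.*

*Proof.* Apply Lemma 4.2 to $G(w)$. Set $\rho_A=|\{k:A_k=A\}|$, and $u_{iA_k}=1$ for $i\in P_k$. If $P_k$ is of the second kind and $i\in P_k$, let $w^{iA_k}$ keep those vertex and edge weights of $w$ that touch $P_k$. All remaining $u_{iA}$ and $w^{iA}$ are zero. Thus $\xi_{iA}$ can be nonzero only if $i\in P_k$ and $A=A_k$ for a set of the second kind.

Consider such a pair, a value $c\ne y_i$, and a feasible $\mu$ for $V_{iA}(c\mid y_A)$. Glue $\mu$ into a random labeling of $P_k$, and extend it by $y$ elsewhere to obtain $y'$. Since $\mu$ is deterministic on $A$, the law of $y'$ agrees with $\mu$ on every vertex and edge of $G(w)$ that touches $P_k$. Moreover, $y'_i=c$, so $y'\neq y$. Therefore
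$$S_{w^{iA}}(x,\mu)-S_{w^{iA}}(x,y)=\mathbb E\big[S_w(x,y')-S_w(x,y)\big]\le h_{0/1}(w;x,y)-1,$$
which gives $\xi_{iA}\le h_{0/1}(w;x,y)$. □

**Lemma 4.4.** *For all $\theta\in\Theta$, all $(x,y)$, all $i$ and all $c\ne y_i$,*
$$\sum_A\big[g_{iA}(y_i\mid y_A)-g_{iA}(c\mid y_A)\big]\ge1-H(\theta;x,y).$$

*Proof.* It suffices to show that each summand is at least $u_{iA}-\xi_{iA}$. This is immediate for $i\in A$. For $i\notin A$, we drop the subscripts and the conditioning. The point mass on $y$ is feasible, so $V(y_i)\ge S_{w^{iA}}(x,y)$. Hence $V(c')\le V(y_i)+\xi-u$ for every $c'\ne y_i$.

If $\xi\le u$, then $g(y_i)=0$ and $g(c)\le\max\{\xi-u,-u\}=\xi-u$. If $\xi>u$, then $g(y_i)\ge u-\xi$ and $g(c)\le0$. □

### 4.2 Generating a Short List

When $H<1$, the votes recover $y$, provided they are given the true values $y_A$. These values are unavailable at test time. We could sample $O(s\log n)$ contexts and guess their values, but this would produce $n^{O(s)}$ candidates.

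Algorithm 1 instead takes a sequence of growing samples. In each round, the previous estimate supplies the values of the sampled contexts, and only its mistakes are guessed. The samples grow linearly while the rate of mistakes falls geometrically, so we guess only $O(s)$ bits in total.

Fix $\gamma\in(0,1)$, and let $T=\lceil4s\gamma^{-2}\ln(16bq)\rceil$ and $J=\lceil\log_2n\rceil+1$.

---
**Algorithm 1** List generation

**Input:** $\theta\in\Theta$ and $x$.

1. Let $Y_0$ contain one arbitrary labeling.
2. For $j=1,\dots,J$:
   - Draw contexts $C_1,\dots,C_{jT}$ independently from $\rho/s$.
   - For each $y'\in Y_{j-1}$, enumerate all sequences $(z_k)_{k\le jT}$ with $z_k\in[q]^{C_k}$ such that $z_k\ne y'_{C_k}$ for at most $T2^{1-j}$ indices $k$.
   - For each such sequence, add to $Y_j$ the labeling whose $i$th label is the smallest $c$ maximizing $\sum_k g_{iC_k}(c\mid z_k)/\rho_{C_k}$.
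3. Return $Y_J$.
---

**Proposition 4.5.** *For fixed $t,q,\gamma$, Algorithm 1 returns $2^{O(s)}$ labelings in time $2^{O(s)}\mathrm{poly}(n)$. Any fixed $y$ with $H(\theta;x,y)\le1-\gamma$ is among them with probability at least $\frac12$.*

*Proof.* We use the bound $\sum_{k\le\nu}\binom mk\le(em/\nu)^\nu$, which holds for real $0<\nu\le m$. It gives
$$|Y_j|\le|Y_{j-1}|\,\big(e\,j\,2^{j-1}q^b\big)^{T2^{1-j}}.$$
The series $\sum_j2^{1-j}\log(e\,j\,2^{j-1}q^b)$ converges, so every round enumerates $2^{O(T)}=2^{O(s)}$ sequences. All votes can be computed in advance by solving polynomially many LPs.

Now fix $y$ as in the statement. Let $y^j$ be the labeling that round $j$ would produce from the true values $z_k=y_{C_k}$. It depends only on the draws of that round. For a label $i$, a value $c\ne y_i$ and a context $C\sim\rho/s$, let
$$X=\frac s{\rho_C}\big[g_{iC}(y_i\mid y_C)-g_{iC}(c\mid y_C)\big].$$
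Contexts with $\rho_A=0$ cast zero votes, so Lemma 4.4 gives $\mathbb EX\ge\gamma$. Also $|X|\le su_{iC}/\rho_C\le s$ and $\mathbb E|X|\le\sum_Au_{iA}=1$, so $\mathbb EX^2\le s$. Since $e^{-v}\le1-v+v^2$ for $|v|\le1$,
$$\mathbb E\,e^{-\gamma X/(2s)}\le1-\frac{\gamma^2}{2s}+\frac{\gamma^2}{4s}\le e^{-\gamma^2/(4s)}.$$
A sum of $jT$ independent copies of $X$ is therefore nonpositive with probability at most $(16bq)^{-j}$. A union bound over $c$ yields
$$\Pr[y^j_i\ne y_i]\le16^{-j}/b.\tag{5}$$

For $j\ge2$, call a draw $C_k$ of round $j$ *bad* if $y^{j-1}_{C_k}\ne y_{C_k}$. The draws are independent of $y^{j-1}$, so by Eq. (5) the expected number of bad draws is at most $jT16^{1-j}$. By Markov's inequality, it exceeds $T2^{1-j}$ with probability at most $j8^{1-j}$. These probabilities sum to at most $15/49$. Eq. (5) also gives $\Pr[y^J\ne y]\le n16^{-J}\le1/16$.

With probability at least $\frac12$, none of these events occurs. The first round enumerates all sequences, so $y^1\in Y_1$. By induction $y^j\in Y_j$ for every $j$, and so $y=y^J\in Y_J$. □

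### 4.3 Training the List and the Reranker

*Proof of Theorem 4.1.* Let $\gamma=\delta/(1+\delta)$. To predict with $\theta$, run Algorithm 1 independently $\lceil\log_2(2/\varepsilon)\rceil$ times. Return the labeling $\hat y$ in the union of the lists that maximizes $S_{w^0}(x,\cdot)$.

We train online. On example $(x^m,y^m)$, compute the prediction $\hat y^m$ of $\theta^m$. Holding $\hat y^m$ fixed, take a projected subgradient step on
$$F_m(\theta)=\max\big\{H(\theta;x^m,y^m),\ \Delta_{0/1}(\hat y^m,y^m)+S_{w^0}(x^m,\hat y^m)-S_{w^0}(x^m,y^m)\big\}.$$
This function is convex and nonnegative. Its Lipschitz constant and the diameter of $\Theta$ are bounded by some $\Lambda=\mathrm{poly}(n,B)$. Subgradients are obtained from the LP solutions. Projection onto $\Theta$ consists of one convex quadratic program and projections onto balls.

Suppose $\hat y^m\ne y^m$. If $y^m$ was in one of the lists, the second term of $F_m(\theta^m)$ is at least one. If it was not, then either the first term exceeds $1-\gamma$, or every run missed a labeling covered by Proposition 4.5. The last event has probability at most $\varepsilon/2$. Since $1/(1-\gamma)=1+\delta$,
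$$\Pr[\hat y^m\ne y^m]\le(1+\delta)\,\mathbb E F_m(\theta^m)+\varepsilon/2.$$

Let $w$ attain $\mathrm{OPT}_{0/1}(\mathcal G_{t,r},B)$, and take $\theta^*$ from Lemma 4.3. Both terms of $F_m(\theta^*)$ are at most $h_{0/1}(w;x^m,y^m)$, whatever $\hat y^m$ is. Each $\theta^m$ is independent of example $m$. By Eq. (1), a uniformly random iterate therefore has error at most
$$(1+\delta)\big(\mathrm{OPT}_{0/1}(\mathcal G_{t,r},B)+\Lambda^2/\sqrt M\big)+\varepsilon/2.$$
Taking $M=\lceil4(1+\delta)^2\Lambda^4/\varepsilon^2\rceil$ completes the proof. □

Together, the two sections also determine how well the Hamming benchmark can be approximated. Recall that for trees the factor is one.

**Corollary 4.6.** *Let $(\log\log n)^5\le r=O(\log n)$, and fix $\delta>0$. Hamming error $(1+\delta)\,n\cdot\mathrm{OPT}_H(\mathcal G_{1,r},B)+\varepsilon$ is achievable in time $\mathrm{poly}(n,B,1/\varepsilon)$. Under Assumption LWE, the factor $(1+\delta)n$ cannot be replaced by $n^{1-\zeta}$ for any constant $\zeta\in(0,1)$.*

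*Proof.* We have $\Delta_H\le\Delta_{0/1}\le n\Delta_H$, and hence $h_{0/1}(nw;x,y)\le n\,h_H(w;x,y)$. The first claim follows from Theorem 4.1 with norm bound $nB$. A factor of $n^{1-\zeta}$ would give error $n^{-\zeta/2}+\varepsilon$ on the distributions of Theorem 3.1 with $\alpha=\zeta/2$, which that theorem rules out. □

## 5 Related Work

In the generative setting, the best tree can be found efficiently [Chow and Liu, 1968], whereas finding the best graph of treewidth two is NP-hard [Srebro, 2001]. Liu and Willsky [2013] learn Gaussian models with small feedback vertex sets, and Heinemann and Globerson [2014] learn models of high girth. Bradley and Guestrin [2010] study the selection of trees for conditional models. These works, like the closest one by Meshi et al. [2013], aim to output a graph. Hardness of that task does not imply hardness of prediction, as Proposition 2.1 illustrates.

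Deriving hardness of prediction from encryption goes back to Kearns and Valiant [1994]. The use of a small hidden subgraph as a secret key is due to Applebaum et al. [2010]. Our two encryption schemes are variants of those of Gentry et al. [2008] and Alekhnovich [2003]. Cutting noisy equations into blocks follows Blum et al. [2003] and Bangachev et al. [2024]. Earlier parity-based lower bounds for graphical models use high-order interactions [Klivans and Meka, 2017] or latent variables [Bresler et al., 2018]. Ours use pairwise scores, and every label is observed.

Our algorithm also borrows several ideas. Fixing some labels to their true values during training appears in Sontag et al. [2010] and Samdani and Roth [2012], who use it to reduce the cost of training. Reranking is a standard technique [Collins and Koo, 2005]. Grohe and Marx [2006] showed that a small fractional cover allows the solutions of a constraint problem to be enumerated. Guessing the values on a sample and then correcting the result is used for dense constraint problems [Arora et al., 1995, Karpinski and Schudy, 2009]. The ingredients we add are a convex loss for learning the cover, and a decoder that tolerates wrong votes while keeping the list size independent of $n$.

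## 6 Conclusion

We examined the cost of not knowing the graph of a max-margin predictor with few cycles. Under the 0/1 loss, learning with bounded weights has the same form of dependence on the circuit rank as inference does. Under the Hamming loss, and assuming exponential hardness of LWE, a very small number of very long cycles defeats every polynomial-time learner.

Several questions remain. Can treewidth $t$ be learned under the 0/1 loss in time $2^{O(t)}\mathrm{poly}(n)$? Our lower bound for treewidth concerns only the Hamming loss. Does that loss become hard as soon as the circuit rank is unbounded? Finally, our predictor solves many LPs for each input, and it would be useful to bring its cost closer to that of inference on the hidden graph.

## References

- M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.
- B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. STOC, 2010.
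- S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. STOC, 1995.
- K. Bangachev, G. Bresler, S. Tiegel, V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512, 2024.
- A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. JACM, 2003.
- J. Bradley, C. Guestrin. Learning tree conditional random fields. ICML, 2010.
- G. Bresler, F. Koehler, A. Moitra, E. Mossel. Learning restricted Boltzmann machines via influence maximization. arXiv:1805.10262, 2018.
- C. Chow, C. Liu. Approximating discrete probability distributions with dependence trees. IEEE Trans. Inf. Theory, 1968.
- M. Collins, T. Koo. Discriminative reranking for natural language parsing. Computational Linguistics, 2005.
- T. Finley, T. Joachims. Training structural SVMs when exact inference is intractable. ICML, 2008.
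- F. Fomin, D. Lokshtanov, N. Misra, S. Saurabh. Planar F-deletion: approximation, kernelization and optimal FPT algorithms. FOCS, 2012.
- C. Gentry, C. Peikert, V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. STOC, 2008.
- M. Grohe, D. Marx. Constraint solving via fractional edge covers. SODA, 2006.
- U. Heinemann, A. Globerson. Inferning with high girth graphical models. ICML, 2014.
- M. Karpinski, W. Schudy. Linear time approximation schemes for the Gale-Berlekamp game and related minimization problems. STOC, 2009.
- M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. JACM, 1994.
- A. Klivans, R. Meka. Learning graphical models using multiplicative weights. FOCS, 2017.
- A. Kulesza, F. Pereira. Structured learning with approximate inference. NIPS, 2007.
- Y. Liu, A. Willsky. Learning Gaussian graphical models with observed or latent FVSs. NIPS, 2013.
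- O. Meshi, E. Eban, G. Elidan, A. Globerson. Learning max-margin tree predictors. UAI, 2013. arXiv:1309.6847.
- J. Pearl. *Probabilistic Reasoning in Intelligent Systems.* Morgan Kaufmann, 1988.
- O. Regev. On lattices, learning with errors, random linear codes, and cryptography. JACM, 2009.
- R. Samdani, D. Roth. Efficient decomposed learning for structured prediction. ICML, 2012.
- D. Sontag, O. Meshi, T. Jaakkola, A. Globerson. More data means less inference: a pseudo-max approach to structured learning. NIPS, 2010.
- N. Srebro. Maximum likelihood bounded tree-width Markov networks. UAI, 2001.
- B. Taskar, C. Guestrin, D. Koller. Max-margin Markov networks. NIPS, 2003.
- M. Wainwright, M. Jordan. Graphical models, exponential families, and variational inference. Found. Trends Mach. Learn., 2008.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

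## A Hiding a Graph of Constant Treewidth

Here we prove Theorem 3.2. Put $k=t-3$ and $\eta=\beta/(16k)$.

**The key:** Let $a_1,\dots,a_D$ be uniform in $\mathbb Z_2^D$. Choose a uniform set $I\subseteq[D]$ of size $k$, and a vector $\nu$ of $D$ independent $\mathrm{Bernoulli}(\eta)$ bits. Set $a_0=\sum_{i\in I}a_i+\nu\bmod2$. With probability $1-o(1)$, the weight $|\nu|$ is at most $2\eta D$.

**The distribution:** Draw a uniform $\sigma$ of weight $k$, a uniform bit $z$, and independent $e_i\sim\mathrm{Bernoulli}(\eta)$. Let $p_{0,0}=z$, and let $p_{i,0}$ be the constant $0$ for $i\ge1$. Define bits $p_{i,j}$ and $\kappa_{i,j}$ by
$$p_{i,j-1}+a_{i,j}\sigma_j=p_{i,j}+2\kappa_{i,j},\qquad0\le i\le D,\quad1\le j\le D.\tag{6}$$
The input consists of the constant $1$ and the bits $x_i=(p_{i,D}+e_i)\bmod2$. The vector $v$ holds $z$, $\sigma$, and all $p_{i,j}$ and $\kappa_{i,j}$ with $j\ge1$, so $N=O(D^2)$. We label the example by $y(v)$ with $g=0$ and $n=D^3$. Generating examples requires only $a_0,\dots,a_D$.

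**The predictor:** For each $i\in I\cup\{0\}$, let $\mathcal E$ contain Eq. (6) for all $j$, together with $p_{i,D}=x_i$. Also include $\sigma_j=0$ for every $j$ with $\nu_j=1$. In any binary solution,
$$\sum_{i\in I\cup\{0\}}x_i\equiv z+\langle\nu,\sigma\rangle\equiv z\pmod2,$$
so $\mathcal E$ determines $z$.

To bound the treewidth, sweep through $j=1,\dots,D$ and advance the $k+1$ selected rows one at a time. The bag that advances row $i$ holds $\sigma_j$, the current partial sum of each selected row, and the new bits $p_{i,j}$ and $\kappa_{i,j}$. These bags form a path decomposition of width at most $k+3=t$. Attaching a path at $z$ keeps the treewidth at most $t$.

A generated example violates $p_{i,D}=x_i$ when $e_i=1$, and violates $\sigma_j=0$ when $\sigma_j=1$. Each violation has residual $\pm1$, and Eq. (6) always holds. When $|\nu|\le2\eta D$, we therefore have
$$\mathbb E\,R=(k+1)\eta+k|\nu|/D\le4k\eta.$$
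By Lemma 3.3, $\mathbb E\,h_H\le N/n+8k\eta\le\beta$ for large $D$. There are $O(n)$ nonzero weights, each of magnitude $O(k)$. After scaling $x$ to norm at most one, we have $\|w\|\le n^2$.

**The reduction:** Suppose the learner exists. Given vectors $a_0,\dots,a_D$ and bits $c_0,\dots,c_D$, train it on the distribution defined by the $a_i$, stopping it if it exceeds its time bound. Draw a fresh bit $z$, add it to $c_0$ modulo $2$, and run the predictor on the resulting input. Accept if a uniformly chosen label among the last $n-N$ equals $z$. Consider three experiments:

1. The $a_i$ are generated as above, and $c_i=\langle a_i,\sigma\rangle+e_i \bmod 2$ for fresh $\sigma$ and $e_i$.
2. The same, except that $a_0$ is uniform.
3. All $a_i$ and $c_i$ are uniform.

We accept with probability at least $\frac12+\beta-o(1)$ in the first experiment, and exactly $\frac12$ in the third.

Each adjacent pair of experiments yields a distinguisher for Assumption SP. For the first pair, use $D$ challenge samples as the columns of the matrix with rows $a_1,\dots,a_D$, and use their labels as $a_0$. The secret is then the indicator of $I$, and we generate the $c_i$ ourselves. For the second pair, use $D+1$ challenge samples as the pairs $(a_i,c_i)$.

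Running one of these two distinguishers at random gives advantage at least $\beta/2-o(1)$. The running time is $n^{ct/4}\mathrm{poly}(n)=D^{3ct/4+O(1)}$, which is at most $D^{ck}$ for sufficiently large $t$. This contradicts Assumption SP. □
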